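# Minimax Regret for Reinforcement Learning with History-Dependent Dynamic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of logistic dynamic contextual MDPs (DCMDPs), in which contexts are drawn from a softmax of a discounted sum of unknown features of the past. With $S$ states, $A$ actions, $M+1$ contexts and $K$ episodes of length $H$, Tennenholtz et al. (2023) obtained regret $\tilde O(\sqrt{H^6M^{4.5}S^2A^2L^2\kappa K})$. Here $L$ bounds the features and $\kappa$ is a saturation constant that can be exponentially large. We give an algorithm that knows neither constant and has regret
$$\tilde O\big(M\sqrt{H^3H_\alpha SAK}+\kappa H^5M^5S^3A^3\big),$$
where $H_\alpha=\min\{H,1/(1-\alpha)\}$ and $\alpha$ is the history discount. For every $\alpha>0$ we prove a lower bound that matches the leading term up to logarithms. We also show that the exponent of $\kappa$ in the second term is optimal, and that no polynomial-time algorithm has such a guarantee unless $\mathrm{NP}=\mathrm{RP}$.

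## 1 Introduction

How a user responds to a recommendation depends on what the user has seen before. Trust, boredom and interest build up over many interactions, each of which contributes little. Logistic DCMDPs (Tennenholtz et al., 2023) model this by letting every step add an unknown vector to a discounted sum, which sets the distribution of the next context. Although there are exponentially many histories, the algorithm LDC-UCB of that paper satisfies
$$\mathrm{Reg}(K)\le\tilde O\big(\sqrt{H^6M^{4.5}S^2A^2L^2\kappa K}\big).\tag{1}$$

For Markov contexts, regret $\tilde O(\sqrt{H^3MSAK})$ is attainable. In this paper we ask how much of the difference is caused by history dependence. For large $K$, the answer is a factor $\sqrt{MH_\alpha}$.

We make three contributions. (1) We give an elimination algorithm with leading regret term $M\sqrt{H^3H_\alpha SAK}$. Another tuning of it improves on (1) for every $K$. (2) We prove a lower bound that matches this term jointly in $S,A,M,H,H_\alpha$ and $K$. (3) We show that an additive cost nearly linear in $\kappa$ is necessary, and that efficient learning is NP-hard.

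## 2 Dynamic Contextual MDPs

Let $\mathcal S,\mathcal A$ and $\mathcal X=[M+1]$ be the state, action and context spaces. At step $h\in[H]$ the agent sees $s_h$ and chooses $a_h$. A context $x_h$ is then drawn and revealed. We call $e_h=(h,s_h,a_h,x_h)$ a *cell*. A reward in $[0,1]$ and the next state follow an unknown law that depends only on this cell.

A *history* at step $h$ is any sequence $\tau_h=(e_0,e_1,\dots,e_{h-1})$ with one cell per step, where $e_0$ is a dummy cell. The law of $x_h$ depends on $\tau_h$. Let $\Pi$ be the finite set of deterministic policies $(s_h,\tau_h)\mapsto a_h$, which contains an optimal policy $\pi^*$. With $V_h^\pi$ and $V_h^*$ denoting value functions,
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
Unless stated otherwise, the initial states form an arbitrary unknown sequence, fixed in advance.

Our learner replaces each reward by a random bit $b_h$ with that mean. We write $p_e$ for the law of the *outcome* $y_h=(s_{h+1},b_h)$ in cell $e$.

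## 3 Logistic DCMDPs

For $\sigma\in\mathbb R^M$, let $z(\sigma)$ be the distribution on $\mathcal X$ with $z_x\propto\exp(\sigma_x)$, where $\sigma_{M+1}=0$.

**Definition 3.1** (Tennenholtz et al., 2023). A logistic DCMDP has a known discount $\alpha\in[0,1]$ and an unknown vector $\theta^*_e\in\mathbb R^M$ for each cell of steps $0,\dots,H-1$. Contexts satisfy $x_h\sim z(\Phi_{\tau_h}^\top\theta^*)$, where the matrix $\Phi_{\tau_h}$ is defined by
$$\Phi_{\tau_h}^\top\theta=\sum_{t<h}\alpha^{h-1-t}\theta_{e_t}.$$

The temperature of the original definition is absorbed into $\theta^*$. There are $D=1+HSA(M+1)$ cells, so $\theta^*$ has at most $d=MD$ coordinates.

Let $\mathbf A(\sigma)=(z_i1\{i=j\}-z_iz_j)_{i,j\le M}$, so that $u^\top\mathbf A(\sigma)u=\mathrm{Var}_{z(\sigma)}(u)$. The saturation constant is defined by
$$1/\kappa=\min_{h\le H,\ \tau_h}\lambda_{\min}\big(\mathbf A(\Phi_{\tau_h}^\top\theta^*)\big).$$
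Testing with the coordinate vectors and the all-ones vector shows that every context has probability at least $1/\kappa$, and that $\kappa\ge4M$.

## 4 Elimination Methods for Logistic DCMDPs

A confidence ellipsoid for $\theta^*$ controls all directions, at the price of a factor $\sqrt d$. To compare policies, it is enough to control one direction for each history, state and action, determined by $V^*$. Up to negligible error there are only $\exp(\tilde O(H_\alpha))$ such directions. This replaces $\sqrt d$ by $\sqrt{H_\alpha}$, provided that the samples used for estimation do not influence their own collection. We arrange this by splitting the data.

Fix $\delta\in(0,1)$, a tuning parameter $\Gamma\in[H_\alpha,d]$, and sufficiently large absolute constants $C_0,C_1$. Put
$$\iota=\log(2dK/\delta),\quad\beta=d\iota^3,\quad\gamma=\Gamma\iota^3,\quad\lambda=C_0HH_\alpha\beta^2/\gamma.$$
The algorithm has levels $\ell=1,2,\dots$ with accuracies $\varepsilon_\ell=H2^{-\ell}$. Each level keeps its own copy of the following objects.

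**Known cells.** A level stores a *pilot* set $\mathcal D$ of episodes, a *correction* set $\mathcal D'$, and counters $N(e)$. A cell is *known* if $N(e)\ge N_0$, for a threshold $N_0$ shared by all levels. A history is known if all its cells are. An episode *exits* if it contains an unknown cell. When an episode joins $\mathcal D$, we increment the counters of its cells up to and including the first unknown one. Let $\hat p_e$ be the empirical law of the outcomes at these counted visits.

**Estimators.** Let $\tilde\theta$ maximize the likelihood of all contexts in $\mathcal D$ over
$$\Theta=\{\theta:\ z_x(\Phi_\tau^\top\theta)\ge1/(K+M)\text{ for all }\tau,x\}.$$
Below, vectors and matrices are restricted to the coordinates of currently known cells. Define
$$\Lambda(\theta)=\sum_{\mathcal D}\sum_{h:\,\tau_h\text{ known}}\Phi_{\tau_h}\mathbf A(\Phi_{\tau_h}^\top\theta)\Phi_{\tau_h}^\top,\qquad
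\xi(\theta)=\sum_{\mathcal D'}\sum_{h:\,\tau_h\text{ known}}\Phi_{\tau_h}\big(\mathbf 1_{x_h}-z(\Phi_{\tau_h}^\top\theta)\big)_{1:M},$$
where $h$ ranges over $[H]$. The matrix $\Lambda(\theta)$ is invertible by the proof of Lemma B.2. The level is *stable* if $\Lambda(\tilde\theta)\succeq2\lambda I$, which holds vacuously when no cell is known. The corrected estimator is
$$\hat\theta=\tilde\theta+\Lambda(\tilde\theta)^{-1}\xi(\tilde\theta).$$

**Values and widths.** The *leverage* of an episode is
$$w(\theta)=\sum_{h:\,\tau_h\text{ known}}w_h(\theta)+\sum_{h:\,\tau_{h+1}\text{ known}}\frac1{N(e_h)},\qquad
w_h(\theta)=\max_{v\ne0}\frac{\|\Phi_{\tau_h}^\top v\|^2_{\mathbf A(\Phi_{\tau_h}^\top\theta)}}{\|v\|^2_{\Lambda(\theta)}}.$$
Run $\pi$ from the current initial state in an estimated model, stopping on reaching an unknown cell. Let $\hat V^\pi$ be the expected reward under $(\hat\theta,\hat p)$. Under $(\tilde\theta,\hat p)$, let $\omega_\pi$ be the expectation of $w(\tilde\theta)$ and let $q_\pi$ be the exit probability. The width
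$$\mathrm{wd}(\pi)=C_1\big(H\sqrt{\gamma\omega_\pi}+H^2\beta\omega_\pi+Hq_\pi+1/K\big)$$
does not depend on $\mathcal D'$.

> **Algorithm 1: LDC-Elim.** Start with empty levels and $N_0=\lceil\lambda\rceil$. Break ties by fixed rules. For $k=1,\dots,K$:
>
> 1. If some level is not stable, double $N_0$ and erase all data and counters.
> 2. Observe $s_1^k$. Set $\ell=1$ and $\Pi_1=\Pi$.
> 3. While $\max_{\pi\in\Pi_\ell}\mathrm{wd}_\ell(\pi)\le\varepsilon_\ell$, set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat V_\ell^\pi\ge\max_{\pi'\in\Pi_\ell}\hat V_\ell^{\pi'}-2\varepsilon_\ell\}$ and increase $\ell$ by one.
> 4. Play $\pi^k\in\arg\max_{\pi\in\Pi_\ell}\mathrm{wd}_\ell(\pi)$.
> 5. Add the episode to $\mathcal D_\ell$ or $\mathcal D'_\ell$ according to a fair coin.

**Theorem 4.1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\big(\iota^3H\sqrt{\Gamma dK}+\iota^6\kappa H^2H_\alpha Dd^2/\Gamma\big).\tag{2}$$
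*In particular, $\Gamma=H_\alpha$ gives*
$$\mathrm{Reg}(K)\le\tilde O\big(M\sqrt{H^3H_\alpha SAK}+\kappa H^5M^5S^3A^3\big).$$
*If $\Gamma=d$ and $\hat\theta$ is replaced by $\tilde\theta$, then (2) holds even for adaptively chosen initial states.*

The proof is in Appendix B. With $\Gamma=d$, the bound is $\tilde O(H^2M^2SA\sqrt K+\kappa H^4H_\alpha M^3S^2A^2)$. Regret never exceeds $HK$, and $\min\{HK,b\}\le\sqrt{HKb}$. Since $\kappa\ge M$, this tuning gives, for every $K$,
$$\mathrm{Reg}(K)\le\tilde O\big(\sqrt{H^5H_\alpha M^3S^2A^2\kappa K}\big).$$
The bound (1), which is proved for $L=\Omega(1)$, is therefore improved at every $K$.

## 5 Statistical and Computational Limits

We now examine the two terms of Theorem 4.1 and the cost of attaining them. Proofs are in Appendix C.

### 5.1 The Leading Term

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $S\ge4$, $A\ge2$, $M\ge1$, $H\ge10$, $\alpha\in(0,1]$ and $K\ge CH^6M^2SA$. For every algorithm there is a logistic DCMDP with $\kappa\le(MH)^{C/\alpha^2}$ on which*
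$$\mathbb E\,\mathrm{Reg}(K)\ge cM\sqrt{H^3H_\alpha SAK}.$$
*The initial state is fixed, and the rewards and state transitions may be revealed to the learner.*

The construction stores two random contexts in the logits. One selects which features are used, and the other selects which of their coordinates matters. This creates about $M^2$ separate problems per state. In each, about $H_\alpha$ decisions are judged by a single bit.

### 5.2 Saturation and Computation

**Proposition 5.2.** *Let $S=M=\alpha=1$ and $A=H\ge7$. There is $K\le\exp(H-1)$ such that every algorithm has $\mathbb E\,\mathrm{Reg}(K)\ge\kappa/(400H)$ on some instance with $\|\theta^*\|_\infty\le H$ and $\exp(H-1)\le\kappa\le2\exp(H-1)$.*

Hence no bound of the form $\mathrm{poly}(S,A,M,H,L,\log K)(\sqrt K+\kappa^a)$ holds with $a<1$.

**Proposition 5.3.** *Suppose an algorithm runs in time $\mathrm{poly}(S,A,M,H,K)$ and has expected regret at most $\mathrm{poly}(S,A,M,H,\kappa)K^a$ on all logistic DCMDPs, for some $a<1$. Then $\mathrm{NP}=\mathrm{RP}$.*

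### 5.3 Putting It All Together

Theorem 4.1 with $\delta=1/K$ and Theorem 5.1 give the following.

**Corollary 5.4.** *Let $S,A,M,H,\alpha$ be as in Theorem 5.1, let $\bar\kappa\ge(MH)^{C/\alpha^2}$, and let $K\ge\bar\kappa^2H^7M^8S^5A^5$. The minimax expected regret over logistic DCMDPs with $\kappa\le\bar\kappa$ is*
$$\tilde\Theta\big(M\sqrt{H^3H_\alpha SAK}\big).$$

## 6 Related Work

Tennenholtz et al. (2023) introduced logistic DCMDPs, extending the termination model of Tennenholtz et al. (2022). Our lower bound on $\Lambda$ in terms of visit counts is a form of their inverse eigenvalue lemma. Their tractable variant plans over a set indexed by histories, so it does not conflict with Proposition 5.3.

Moving $\kappa$ out of the leading term is known for logistic bandits (Faury et al., 2020) and for MDPs with multinomial logistic transitions (Li et al., 2024). For the latter, Boudart et al. (2026) give variance-aware upper and lower bounds. All these rates are linear in the parameter dimension. Applied to the context process of a DCMDP, they scale linearly in $M^2SA$, whereas our leading term scales with its square root.

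The level structure is due to Auer (2002). Jun et al. (2021) used it for logistic bandits with diverse contexts. The closest method to ours is that of Bae and Lee (2026), who combine levels, a pilot estimator and a one-step correction to obtain leading regret $\tilde O(\kappa\sqrt{dT})$ in finite-armed logistic bandits. Our setting adds three difficulties: the covariates depend on earlier noise, their law is unknown, and there are too many policies for a union bound.

We also use known-state counting (Brafman and Tennenholtz, 2002), concentration along $V^*$ with the law of total variance (Azar et al., 2017), Hellinger analysis of maximum likelihood (Zhang, 2006), Hellinger change of measure (Foster et al., 2021), and the elliptical potential (Abbasi-Yadkori et al., 2011). Theorem 5.1 builds on the waiting state of Domingues et al. (2021) and on multitask bandit constructions (Cohen et al., 2017).

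## 7 Discussion and Future Work

History dependence multiplies the Markov rate by $\sqrt{MH_\alpha}$, and saturation contributes only an additive cost. We have not optimized the polynomial that multiplies $\kappa$. The optimal leading term is proved only for initial states fixed in advance. The minimax rate for $\kappa$ below the threshold of Theorem 5.1 also remains open. Finally, Algorithm 1 is not computationally efficient, and Proposition 5.3 leaves room for an efficient version when $M$ is fixed.

# Appendix

Appendix A fixes notation. Appendix B proves Theorem 4.1, and Appendix C proves the results of Section 5. Appendix D collects elementary lemmas, and Appendix E establishes the good event.

## A Additional Notations

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds up to absolute constants. Outside Section B.2, these do not depend on $C_0$ or $C_1$. We choose $C_0$ first and then $C_1$. Set
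$$\mu=HH_\alpha/\lambda,\qquad\rho=\sqrt{\mu\beta},\qquad\text{so that}\quad\rho^2\le1/C_0,\quad\rho^2\beta\le\gamma\le\beta.$$
Note that $\Phi_\tau^\top\Phi_\tau\preceq H_\alpha I$ and $\mathrm{tr}\,\mathbf A(\sigma)\le1$.

For the upper bound we assume $\kappa\le K$, since otherwise the right side of (2) exceeds $HK$. Then $\theta^*\in\Theta$. Every $\theta\in\Theta$ has logits bounded by $\iota$, and hence $\|\theta\|_\infty\le2\iota$.

A *run* is a maximal stretch of episodes with the same $N_0$. At a given level and episode, write $\Lambda=\Lambda(\theta^*)$, $\tilde\Lambda=\Lambda(\tilde\theta)$, $\xi=\xi(\theta^*)$, $w=w(\theta^*)$ and $w_h=w_h(\theta^*)$. Define $\Lambda'(\theta)$ and $\Lambda'$ in the same way from $\mathcal D'$, using the same known cells.

For a history $\tau$ at step $h$, a pair $(s,a)$ and the cell $e=(h,s,a,x)$, put $z_\tau=z(\Phi_\tau^\top\theta^*)$ and
$$Y_{\tau e}(s',b)=b+V_{h+1}^*(s',\tau e),\qquad U_{\tau,s,a}(x)=p_e\cdot Y_{\tau e}.$$
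Both take values in $[0,H]$. Define the vector $\mathbf g_{\tau,s,a}$ by
$$\mathbf g_{\tau,s,a}^\top v=\mathrm{Cov}_{z_\tau}(\Phi_\tau^\top v,\ U_{\tau,s,a})\quad\text{for all }v.$$
Finally, let $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This is at most $\mathrm{KL}(Q\|P)$ and at most $\|P-Q\|_1$.

## B Regret Analysis of LDC-Elim

### B.1 Failure Events

A failure is a violation of one of the following statements in some run, level or episode.

**(G1)** $\|\tilde\theta-\theta^*\|_\Lambda^2+\|\tilde\theta-\theta^*\|_{\tilde\Lambda}^2\lesssim\beta$.

**(G2)** For every known history $\tau e$ with $e\ne e_0$, and $Y=Y_{\tau e}$,
$$\mathrm{KL}(\hat p_e\|p_e)\lesssim\frac\beta{N(e)},\qquad|(\hat p_e-p_e)\cdot Y|\lesssim\sqrt{\frac{\gamma\mathrm{Var}_{p_e}(Y)}{N(e)}}+\frac{H\gamma}{N(e)}.$$

**(G3)** If the level is stable, then $\|\hat\theta-\theta^*\|_\Lambda^2\lesssim\beta$, and every $\mathbf g=\mathbf g_{\tau,s,a}$ with $\tau$ known satisfies
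$$|\mathbf g^\top(\hat\theta-\theta^*)|\lesssim\sqrt\gamma\,\|\mathbf g\|_{\Lambda^{-1}}+1/(KH).$$

**(G4)** Over the episodes of the run played at this level, $\sum_k\mathbb E_{\pi^k}w\lesssim d\iota$ and $\sum_k\mathbb P_{\pi^k}(\mathrm{exit})\lesssim DN_0$. Each term uses the true model and the data held at the start of episode $k$.

**Lemma B.1.** *With probability at least $1-\delta$, no failure occurs.*

The proof is in Appendix E. It uses the following deterministic consequence of (G1).

**Lemma B.2** (Stability). *Assume (G1). If $N_0\ge16\kappa\lambda$, the level is stable. At any stable level, $\Lambda\succeq\lambda I$ and $w\le2\mu$. Moreover, for known $\tau$ and $\theta$ on the segment $[\theta^*,\tilde\theta]$,*
$$(1-O(\rho))\,\mathbf A(\Phi_\tau^\top\theta^*)\preceq\mathbf A(\Phi_\tau^\top\theta)\preceq(1+O(\rho))\,\mathbf A(\Phi_\tau^\top\theta^*).\tag{3}$$

*Proof.* Suppose that $\Lambda\succeq\lambda I$ or $\tilde\Lambda\succeq\lambda I$. Then (G1) gives $\|\Phi_\tau^\top(\tilde\theta-\theta^*)\|_2^2\lesssim H_\alpha\beta/\lambda\le\rho^2$, and Lemma D.1(a) gives (3). For large $C_0$, the matrices $\Lambda$ and $\tilde\Lambda$ are thus within a factor two. At a stable level this yields $\Lambda\succeq\lambda I$, and so $w\le HH_\alpha/\lambda+H/N_0\le2\mu$.

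For the first claim, use $v_{e_{h-1}}=\Phi_{\tau_h}^\top v-\alpha\Phi_{\tau_{h-1}}^\top v$, with $\Phi_{\tau_0}=0$. In each episode this gives
$$\sum_{h:\,\tau_h\text{ known}}\|v_{e_{h-1}}\|_2^2\le4\sum_{h:\,\tau_h\text{ known}}\|\Phi_{\tau_h}^\top v\|_2^2.$$
Known cells stay known during a run. Hence every counted visit to a currently known cell of step at most $H-1$ appears on the left. Summing over $\mathcal D$ gives $\Lambda\succeq N_0I/(4\kappa)$. If $N_0\ge16\kappa\lambda$, then $\tilde\Lambda\succeq\Lambda/2\succeq2\lambda I$. Since $\mathbf A(\sigma)\succ0$ for all $\sigma$, the same sum shows that $\Lambda(\theta)$ is always invertible. ∎

### B.2 Regret Analysis: Proof of Theorem 4.1

Assume no failure occurs. By Lemma B.2, $N_0\le32\kappa\lambda$ throughout, so there are $O(\iota)$ runs. Widths are at least $1/K$, so only $O(\iota)$ levels are used. After line 1, all levels are stable.

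Fix an episode and let $\mathrm{gap}(\pi)=V_1^*-V_1^\pi$ at its initial state. Suppose that $\pi^*\in\Pi_\ell$ and that line 3 eliminates at level $\ell$. Lemma B.3 below gives, for $\pi\in\Pi_\ell$,
$$\hat V_\ell^\pi\le V_1^*-\tfrac12\mathrm{gap}(\pi)+\varepsilon_\ell,\qquad\hat V_\ell^{\pi^*}\ge V_1^*-\varepsilon_\ell.$$
So $\pi^*$ survives, and every survivor has gap at most $8\varepsilon_\ell=16\varepsilon_{\ell+1}$. At level one, all gaps are at most $2\varepsilon_1$. By induction, at the level where $\pi^k$ is played,
$$\mathrm{gap}(\pi^k)\le16\varepsilon_\ell\le16\,\mathrm{wd}_\ell(\pi^k).$$

Summing (G4) over runs and levels gives $\sum_k\mathbb E_{\pi^k}w\lesssim d\iota^3$ and $\sum_k\mathbb P_{\pi^k}(\mathrm{exit})\lesssim\kappa\lambda D\iota^2$. By Lemma B.3 and Cauchy–Schwarz,
$$\mathrm{Reg}(K)\lesssim H\sqrt{\gamma dK\iota^3}+H^2\beta d\iota^3+\kappa\lambda HD\iota^2+1.$$
Substituting $\beta,\gamma,\lambda$ and using $\kappa D\ge d\ge\Gamma$ gives (2).

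If $\Gamma=d$ and $\hat\theta=\tilde\theta$, then (G3) follows from (G1) by Cauchy–Schwarz. Only the proof of (G3) uses that the initial states are fixed in advance. This proves the last claim. ∎

### B.3 Value Estimation

**Lemma B.3.** *Assume (G1)–(G3). At a stable level, for every policy and initial state, $\omega_\pi\asymp\mathbb E_\pi w$, $\ q_\pi\lesssim\mathbb P_\pi(\mathrm{exit})+\beta\mathbb E_\pi w$, and*
$$|\hat V^\pi-V_1^\pi|\le\tfrac12\mathrm{gap}(\pi)+\mathrm{wd}(\pi).$$

*Proof.* **Part 1: change of measure.** Let $P$ be the true law of an episode under $\pi$, and let $\bar w=\mathbb E_Pw$. Let $\tilde P$ and $\hat P$ follow the models $(\tilde\theta,\hat p)$ and $(\hat\theta,\hat p)$ until an unknown cell is reached, and the true model afterwards.

For $\theta\in\{\tilde\theta,\hat\theta\}$ and known $\tau_h$, the logit error $u_h=\Phi_{\tau_h}^\top(\theta-\theta^*)$ satisfies
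$$\|u_h\|_\infty\lesssim\rho,\qquad\mathrm{Var}_{z_{\tau_h}}(u_h)\le w_h\|\theta-\theta^*\|_\Lambda^2\lesssim\beta w_h.\tag{4}$$
The chain rule, Lemma D.1(b) and (G2) give $\mathrm{KL}(Q\|P)\lesssim\beta\mathbb E_Qw$ for $Q\in\{\tilde P,\hat P\}$. Since $w\le2\mu$, Lemma D.2 gives $|\mathbb E_Qw-\bar w|\le\bar w/2+O(\rho^2)\mathbb E_Qw$. For large $C_0$ we conclude that
$$\mathbb E_Qw\asymp\bar w,\qquad\mathrm{KL}(Q\|P)\lesssim\beta\bar w.\tag{5}$$
By (3), $w(\tilde\theta)\asymp w$, so $\omega_\pi\asymp\bar w$. Applying Lemma D.2 to the exit indicator gives the bound on $q_\pi$. It also gives $\hat P(\mathrm{exit})\lesssim P(\mathrm{exit})+\beta\bar w\lesssim q_\pi+\beta\bar w$. Therefore
$$\Big|\hat V^\pi-\mathbb E_{\hat P}\sum_hb_h\Big|\le H\hat P(\mathrm{exit})\lesssim Hq_\pi+H\beta\bar w.\tag{6}$$

**Part 2: decomposition.** Write $z_h=z_{\tau_h}$, $U_h=U_{\tau_h,s_h,a_h}$ and $Y_h=Y_{\tau_{h+1}}$. Let $\Delta_h=V_h^*(s_h,\tau_h)-z_h\cdot U_h\ge0$ and $\Delta=\sum_h\Delta_h\le H^2$. Define
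$$Z=\sum_h\big[U_h(x_h)-z_h\cdot U_h+Y_h(y_h)-p_{e_h}\cdot Y_h\big],\qquad\mathcal V=\sum_h\big[\mathrm{Var}_{z_h}(U_h)+\mathrm{Var}_{p_{e_h}}(Y_h)\big]\le H^3.$$
On every path, telescoping gives
$$\sum_hb_h=V_1^*-\Delta+Z.\tag{7}$$
Under $P$, $Z$ is a sum of martingale differences. Thus $\mathbb E_P\Delta=\mathrm{gap}(\pi)$ and $\mathbb E_P\mathcal V=\mathbb E_PZ^2$. Given $(s_h,\tau_h)$, the mean of $\sum_{t\ge h}\Delta_t$ is $V_h^*-V_h^\pi\le H$. It follows that $\mathbb E_P\Delta^2\le2H\,\mathbb E_P\Delta\le2H^2$, and then $\mathbb E_P\mathcal V\le6H^2$ by (7). Lemma D.2 and (5) now give
$$|\mathbb E_{\hat P}\Delta-\mathrm{gap}(\pi)|\le\tfrac12\mathrm{gap}(\pi)+O(H^2\beta\bar w),\qquad\mathbb E_{\hat P}\mathcal V\lesssim H^2+H^3\beta\bar w.\tag{8}$$

**Part 3: the drift of $Z$.** With $\hat z_h=z(\Phi_{\tau_h}^\top\hat\theta)$,
$$\mathbb E_{\hat P}Z=\mathbb E_{\hat P}\Big[\sum_{h:\,\tau_h\text{ known}}(\hat z_h-z_h)\cdot U_h+\sum_{h:\,\tau_{h+1}\text{ known}}(\hat p_{e_h}-p_{e_h})\cdot Y_h\Big].$$
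Cauchy–Schwarz for covariances gives $\|\mathbf g_{\tau_h,s_h,a_h}\|_{\Lambda^{-1}}^2\le w_h\mathrm{Var}_{z_h}(U_h)$. By Lemma D.1(b), (4) and (G3),
$$|(\hat z_h-z_h)\cdot U_h|\lesssim\sqrt{\gamma w_h\mathrm{Var}_{z_h}(U_h)}+H\beta w_h+1/(KH).$$
Bound the second sum by (G2) and apply Cauchy–Schwarz. Using (5), (8) and $\gamma\le\beta$,
$$|\mathbb E_{\hat P}Z|\lesssim\sqrt{\gamma\,\mathbb E_{\hat P}w\ \mathbb E_{\hat P}\mathcal V}+H\beta\bar w+1/K\lesssim H\sqrt{\gamma\bar w}+H^2\beta\bar w+1/K.$$
Combining this with (6)–(8) proves the lemma for large $C_1$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 5.1

**States.** Put $m=\max\{1,\lfloor H_\alpha/8\rfloor\}$ and $n=\lfloor H/(2m+8)\rfloor\ge1$. Then $m\ge H_\alpha/16$, $\alpha^{m-1}\ge7/8$ and $n\ge H/(20m)$. Divide the first $n(m+4)$ steps into $n$ blocks with positions $0,\dots,m+3$. Positions $3,\dots,m+2$ are *decisions*, and position $m+3$ is the *test*. Split $\mathcal X$ into sets $I,J$ whose sizes differ by at most one, so that $M^2/4\le|I||J|\le M^2$.

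There are an initial waiting state, two absorbing states called win and lose, and $S-3$ active states. At position $0$ of block $r$, the waiting state moves to a uniform active state with probability $1/(n-r+1)$. The activated block is therefore uniform. The active state persists until the test. It then moves to win if the test context lies in $I$, and to lose otherwise. The only reward is one per step in win at steps $h>H/2$, so winning is worth $R=\lceil H/2\rceil$.

**Base features.** We describe features in $\mathbb R^{M+1}$; subtracting the last coordinate recovers Definition 3.1. For a small constant $c_1$, let
$$\nu=\frac{c_1}{H^2(M+1)^2},\qquad B=\log\frac{M+1}\nu,\qquad B'=B\alpha^{-m-1}\le2B/\alpha^2.$$
Let $o_1=B\mathbf 1_I$ and $o_{m+3}=0$, and let $o_t=2B'\mathbf 1_J$ for $2\le t\le m+2$ and $t=m+4$. Assign features as follows.

- The dummy cell has feature $o_1$.
- Waiting cells have $(1-\alpha)o_1$, and absorbing cells have $(1-\alpha)o_{m+4}$.
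- An active cell at position $t\ge1$ with context $x$ has $o_{t+1}-\alpha o_t$. Add $B'\mathbf 1_x$ if $t=1$ and $x\in I$. Add $\alpha B'\mathbf 1_x$ if $t=2$ and $x\in J$.
- All remaining cells, which are unreachable, have feature zero.

Suppose positions $1$ and $2$ of the activated block draw $i\in I$ and $j\in J$. Then the logit at position $t\ge3$ is $o_t+B\alpha^{t-m-3}(\mathbf 1_i+\mathbf 1_j)$. Comparing logits gives three properties.

- **(P1)** Positions $1$ and $2$ draw from $I$ and $J$ respectively, each except with probability $\nu$. The draws are uniform within these sets.
- **(P2)** Given $(i,j)$, each decision has context $j$ except with probability $\nu$. The test context is $i$ or $j$, with equal probabilities, except with probability $\nu$.
- **(P3)** On every path, at each step after position $1$ other than the test, $I$ has probability at most $\nu$.

**Perturbations.** A *group* consists of a block, an active state $s$ and a pair $(i,j)\in I\times J$. There are $G=n(S-3)|I||J|$ groups. A *task* $\chi=(h,s,i,j)$ is a group together with one of its decision steps, so there are $Gm$ tasks. Put $\varepsilon=c_0\sqrt{AG/K}$ for a small constant $c_0$. For large $C$, the assumption on $K$ gives $m^3\varepsilon\le c_1$.

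Choose an action $a_\chi$ for each task. Add $\varepsilon\alpha^{-(h^+-h-1)}\le2\varepsilon$ to coordinate $i$ of the feature of $(h,s,a_\chi,j)$, where $h^+$ is the test step of the block. Visiting this cell raises logit $i$ at the test by exactly $\varepsilon$. Along any trajectory, only logits in $I$ change, only after position $3$, and by at most $2m\varepsilon$. So (P1) is unchanged, and the bounds $\nu$ in (P2) and (P3) become $O(\nu)$.

To bound $\kappa$, consider any sequence of cells, reachable or not. Features have sup-norm $O((1-\alpha)B'+\varepsilon)$, except at $e_0$ and four positions per block, where it is $O(B')$. Also $\sum_{r<n}\alpha^{rm}=O(1)$, because either $n\le8$ or $\alpha^m\le\exp(-1/16)$. Hence all logits are $O(B')$. Since $\mathrm{Var}_z(u)\ge z_{M+1}\sum_{i\le M}z_iu_i^2$ when $u_{M+1}=0$, we get $\kappa\le(MH)^{C/\alpha^2}$.

**Values.** In the base model, the law of states and contexts does not depend on the policy, so all policies have the same value $V_0$. Let $\mathcal L^\pi$ be the likelihood ratio of the perturbed model to the base model for this path, up to the test. Then $V^\pi-V_0=R\,\mathbb E_{\rm base}[(\mathcal L^\pi-1)1\{\text{win}\}]$. At most $m$ draws are perturbed, so $|\mathcal L^\pi-1|\lesssim m^2\varepsilon$.

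Call a path *clean* if its contexts from position $1$ to the test are $i,j,j,\dots,j,i$ for some $(i,j)\in I\times J$. For each group, the clean paths have base probability $(1-O(m\nu))/(2G)$. All other winning paths together have probability $O(m\nu)$.

Clean paths of one group differ only in the contexts drawn while waiting. Let $\pi(a\mid\chi)$ be the probability, over those contexts, that $\pi$ plays $a$ at the step of $\chi$ on a clean path of its group. This does not depend on the perturbations.

Consider a clean path on which $\pi$ plays $a_\chi$ in $T$ of its $m$ tasks. By (P3), each decision contributes $O(m\varepsilon\nu)$ to $\log\mathcal L^\pi$. At the test, with base law $z$ and logit perturbation $u$, the contribution is
$$u_i-\log\sum_xz_x\exp(u_x)=\varepsilon T/2+O(m\varepsilon\nu+m^2\varepsilon^2).$$
Thus $\mathcal L^\pi-1=\varepsilon T/2+O(m^2\varepsilon\nu+m^4\varepsilon^2)$. Summing over paths and using $m^2\nu\le c_1$ and $m^3\varepsilon\le c_1$,
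$$V^\pi=V_0+\frac{R\varepsilon}{4G}\sum_\chi\pi(a_\chi\mid\chi)+O(c_1Rm\varepsilon).$$
The history reveals the group before the first decision, so some policy plays every $a_\chi$. Hence
$$\mathrm{gap}(\pi)\ge\frac{R\varepsilon}{4G}\sum_\chi\big(1-\pi(a_\chi\mid\chi)\big)-O(c_1Rm\varepsilon).\tag{9}$$

**Information.** Given its random seed and the past, any learner uses a deterministic policy in each episode. Fix $\chi=(h,s,i,j)$ and the actions of all other tasks. Let $Q_a$ be the law of the interaction when $a_\chi=a$. Let $Q_0$ be the law with this one perturbation removed. The models differ only in logit $i$, by at most $2\varepsilon$, after a visit to $(h,s,a,j)$. The chain rule and Lemma D.1(b) give
$$\sum_a\mathrm{KL}(Q_0\|Q_a)\lesssim\varepsilon^2\sum_k\mathbb E_{Q_0}\Big[1\{s_h^k=s,\ x_h^k=j\}\sum_{t>h}z_{\tau_t^k}(i)\Big].$$
The event $s_h^k=s$ has probability $1/(n(S-3))$; condition on it. Steps other than the test contribute $O(H\nu)$ by (P3). For the test there are four cases.

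- Positions $1,2$ draw $(i,j)$. This has probability at most $1/(|I||J|)$.
- They draw a pair outside $I\times J$. This has probability at most $2\nu$.
- They draw $(i',j')\in I\times J$ with $j'\ne j$. Then $x_h^k=j$ has probability $O(\nu)$.
- They draw $(i',j)\in I\times J$ with $i'\ne i$. Then the test yields $i$ with probability $O(\nu)$.

Since $H\nu\le1/(|I||J|)$, we obtain $\sum_a\mathrm{KL}(Q_0\|Q_a)\lesssim K\varepsilon^2/G=c_0^2A$.

Let $F_a=K^{-1}\sum_k\pi^k(a\mid\chi)$, so that $\sum_aF_a=1$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_{Q_a}F_a\le\frac1A+O(c_0)\le\frac34.$$
Now average (9) over independent uniform choices of all $a_\chi$. For small $c_1$, some choice has
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{KRm\varepsilon}{32}=\frac{c_0}{32}Rm\sqrt{AGK}\gtrsim M\sqrt{H^3H_\alpha SAK}.\qquad∎$$

### C.2 Proof of Proposition 5.2

Let $n=H-1$ and draw $a_1^*,\dots,a_n^*$ independently and uniformly. Set $\theta^*_{e_0}=-n$ and $\theta^*_{(h,s,a,x)}=1\{a=a_h^*\}$. The only reward is $1\{x_H=1\}$. Logits range over $[-n,0]$, so $V_1^*=1/2$ and $\kappa=2+\exp(n)+\exp(-n)$. Take $K=\lfloor\exp(n)/(24H)\rfloor\ge1$.

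Fix the learner's seed. Until context $1$ first appears, its actions follow a sequence that does not depend on $a^*$. Along this sequence, the logit $\sigma$ at any step satisfies
$$\mathbb E_{a^*}\exp(\sigma)\le\exp(-n)\big(1+(\exp(1)-1)/H\big)^n\le6\exp(-n).$$
Since $z_1(\sigma)\le\exp(\sigma)$, context $1$ ever appears with probability at most $6KH\exp(-n)\le1/4$. The expected total reward is thus at most $K/4$. The average regret is at least $K/4\ge\kappa/(400H)$. ∎

### C.3 Proof of Proposition 5.3

Take a 3-CNF formula with $M$ clauses and $H-1$ variables. Let $S=\alpha=1$, $A=2$ and $B=\log(3M)$. The action at step $h<H$ assigns variable $h$. All logits start at $B$, and an assignment subtracts $2B$ from the logit of each clause it satisfies. The only reward is $1\{x_H=M+1\}$. Logits lie in $[-5B,B]$, so $\kappa=\mathrm{poly}(M)$, and the instance can be simulated efficiently.

A satisfying assignment has expected reward at least $3/4$. Any other has at most $1/4$. For some polynomial $K$, the assumed regret is at most $K/4$. If the formula is satisfiable, the algorithm therefore plays a satisfying assignment with probability at least $1/2$. ∎

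## D Useful Lemmas

**Lemma D.1** (Softmax). *Let $z=z(\sigma)$, $z'=z(\sigma+u)$ and $r=\|u\|_\infty$.*

*(a) We have $|\log(z'_x/z_x)|\le2r$, $\ \|z'-z\|_1\le2r$, and $\exp(-2r)\mathbf A(\sigma)\preceq\mathbf A(\sigma+u)\preceq\exp(2r)\mathbf A(\sigma)$.*

*(b) If $r\le1$, then $\mathrm{KL}(z\|z')+\mathrm{KL}(z'\|z)\lesssim\mathrm{Var}_z(u)$. For $U\in[0,H]^{\mathcal X}$, also $|(z'-z)\cdot U-\mathrm{Cov}_z(u,U)|\lesssim H\,\mathrm{Var}_z(u)$.*

*(c) If all entries of $z'$ are at least $\exp(-\iota)$, then $\mathrm{Var}_z(u)\le(2+\iota)^2\mathsf h^2(z,z')$.*

*Proof.* The ratio bound follows from the definition. It gives the matrix bound because $\mathrm{Var}_z(v)=\min_c\mathbb E_z(v-c)^2$. Under $z^t=z(\sigma+tu)$, the first two derivatives of $z^t\cdot U$ are $\mathrm{Cov}_t(u,U)$ and $\mathbb E_t[(u-\mathbb E_tu)^2(U-\mathbb E_tU)]$.

The first derivative gives the $\ell_1$ bound. It also shows that the two divergences sum to $(z'-z)\cdot u=\int_0^1\mathrm{Var}_t(u)\,dt$. The second derivative is at most $H\mathrm{Var}_t(u)$ in absolute value. Part (b) follows from (a) and Taylor's theorem.

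For (c), put $t_x=\sqrt{z'_x/z_x}\ge\exp(-\iota/2)$. Then $\mathrm{Var}_z(u)\le\sum_xz_x(2\log t_x)^2$, and $|\log t_x|\le(1+\iota/2)|t_x-1|$. ∎

**Lemma D.2** (Change of measure). *If $0\le F\le B$, then $|\mathbb E_QF-\mathbb E_PF|\le\frac12\mathbb E_PF+3B\,\mathrm{KL}(Q\|P)$.*

*Proof.* Let $a=\sqrt{\mathbb E_PF}$ and $b=\sqrt{B\,\mathsf h^2(P,Q)}$. The triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_QF}-a|\le b$. So the difference is at most $2ab+b^2\le a^2/2+3b^2$. ∎

**Lemma D.3** (Few directions). *There are deterministic sets of log-cardinality $O(\gamma)$ that approximate every $\mathbf g_{\tau,s,a}$ in $\ell_2$, and every $Y_{\tau e}$ in $\ell_\infty$, to within $(KH)^{-3}$.*

*Proof.* If $H_\alpha=H$, take all these vectors. Their number has logarithm $O(H\iota)$.

Otherwise, consider two histories at the same step that share their last $r$ cells. Their matrices $\Phi$ differ by at most $2H\alpha^r$ in operator norm. Their logits differ by at most $2\iota\alpha^r$, and this remains true along any common continuation. By Lemma D.1(a) and backward induction, the corresponding $V^*$, $Y$ and $U$ differ by $O(H^2\iota\alpha^r)$.

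Now $\mathbf g=\Phi c$, where $c_i=z_i(U_i-z\cdot U)$ and $\|c\|_1\le H$. So the two vectors $\mathbf g$ differ by $O(H^3\iota\alpha^r)$. Since $\alpha^r\le\exp(-r/H_\alpha)$, some $r=O(H_\alpha\iota)$ gives the required accuracy. Keep one history for each suffix of at most $r$ cells. The resulting sets have log-cardinality $O(r\log D)=O(H_\alpha\iota^2)$. ∎

We also use two standard inequalities.

- **Freedman (1975).** A martingale $X$ started at zero, with increments bounded by $b$ and predictable variation $Q$, satisfies $\mathbb P(|X|>\sqrt{2qt}+bt,\ Q\le q)\le2\exp(-t)$.
- **Method of types (Cover and Thomas, 2006, Theorem 11.2.1).** The empirical law of $n$ independent draws from a law $p$ on $r$ points satisfies $\mathbb P(n\,\mathrm{KL}(\hat p\|p)>r\log(n+1)+t)\le\exp(-t)$.

## E Confidence Sets: Proof of Lemma B.1

Condition on the past at the start of a run, and imagine that the run continues without restarts. The actual run is an initial segment of this process. Union bounds over runs, levels, episodes and cells add $O(\iota)$ to each logarithmic confidence term. We therefore fix a level $\ell$ and an episode. The coin in line 5 is independent of the trajectory, so we may reveal it either before or after the trajectory.

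### E.1 The Pilot Estimator (G1)

Take an $\ell_\infty$-net of $\Theta$ with radius $1/(KH^2)$ and log-cardinality $O(d\iota)$. Let $\mathcal L$ be the pilot log-likelihood. Let $\mathcal H(\theta)$ be the sum of $\mathsf h^2(z(\Phi_\tau^\top\theta),z_\tau)$ over all pilot steps. Since $\mathbb E_{x\sim z}\sqrt{z'_x/z_x}=1-\mathsf h^2(z,z')/2$, the process
$$\exp\big(\tfrac12[\mathcal L(\theta)-\mathcal L(\theta^*)+\mathcal H(\theta)]\big)$$
is a supermartingale. By Markov's inequality, all net points satisfy $\mathcal H(\theta)\le\mathcal L(\theta^*)-\mathcal L(\theta)+O(d\iota)$.

By Lemma D.1(a), moving $\tilde\theta$ to its nearest net point changes $\mathcal L$ by at most $2$. The summed squared Hellinger distance between the two points is also at most $2$. Since $\mathcal L(\tilde\theta)\ge\mathcal L(\theta^*)$, we get $\mathcal H(\tilde\theta)\lesssim d\iota$. Applying Lemma D.1(c) in both directions proves (G1).

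### E.2 Outcomes (G2)

Whether a visit is counted is decided before its outcome is drawn. The counted outcomes of a cell are therefore an initial segment of an i.i.d. sequence. For each sample size $n\le K$, apply the method of types with $r=2S$, and apply Freedman's inequality to each representative $Y$ of Lemma D.3. Passing from a representative to a general $Y$ changes means and standard deviations by at most $(KH)^{-3}$. The resulting error is absorbed by $H\gamma/n$.

### E.3 The Corrected Estimator (G3)

**Part 1: the two data sets carry similar information.** Fix a set of cells to serve as the known set. Fix $v$ in a $1/K$-net of the unit sphere on its coordinates. The number of such choices has logarithm $O(\beta)$.

For the $j$-th episode of the level, let $a_j\in[0,HH_\alpha]$ be the sum of $\mathrm{Var}_{z_\tau}(\Phi_\tau^\top v)$ over its known histories. Let $\zeta_j=\pm1$ be its coin, revealed after the episode. Then $\exp(t\sum\zeta_ja_j-\frac{t^2}2\sum a_j^2)$ is a supermartingale. Taking $t=\pm\rho/(HH_\alpha)$ gives
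$$|v^\top(\Lambda-\Lambda')v|\le\tfrac\rho2\,v^\top(\Lambda+\Lambda')v+O(HH_\alpha\beta/\rho).$$
Passing from the net to all unit vectors costs $O(HH_\alpha)$. Since $HH_\alpha\beta/\rho=\rho\lambda$, whenever $\Lambda\succeq\lambda I$ we have
$$(1-O(\rho))\Lambda\preceq\Lambda'\preceq(1+O(\rho))\Lambda\preceq2\Lambda.\tag{10}$$

**Part 2: conditional independence.** Generate trajectories from independent seeds, one for each combination of episode, level and destination ($\mathcal D$ or $\mathcal D'$). Let $\mathcal G$ be generated by all coins, all seeds of levels below $\ell$, and the pilot seeds of level $\ell$.

Whether an episode reaches level $\ell$, and with which set $\Pi_\ell$, depends only on its initial state and on lower levels. Whether it stops there, and with which policy, depends in addition only on $\mathcal D_\ell$. The initial states are fixed in advance. By induction over episodes, all these choices and all pilot quantities of level $\ell$ are $\mathcal G$-measurable. Given $\mathcal G$, the episodes in $\mathcal D'_\ell$ are thus independent runs of fixed policies in the true model.

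Condition on $\mathcal G$, and suppose that the level is stable and satisfies (G1). This event is $\mathcal G$-measurable. For any $\mathcal G$-measurable $v$, the sum $v^\top\xi$ is a martingale with predictable variation $\|v\|_{\Lambda'}^2$. By Lemma B.2, its increments are at most $2\sqrt\mu\|v\|_\Lambda$. Let $t\lesssim\gamma$ and recall that $\mu\gamma\le1$. By Freedman's inequality, except with probability $2\exp(-t)$, either (10) fails or
$$|v^\top\xi|\lesssim\sqrt t\,\|v\|_\Lambda.\tag{11}$$

Recall that $\Lambda/2\preceq\tilde\Lambda\preceq2\Lambda$. Apply (11) to the columns of $\tilde\Lambda^{-1}\Lambda^{1/2}$ with $t=O(\iota)$. Apply it also to $\tilde\Lambda^{-1}\mathbf g$ with $t=O(\gamma)$, for each representative $\mathbf g$ of Lemma D.3 restricted to the known coordinates. This gives
$$\|\tilde\Lambda^{-1}\xi\|_\Lambda^2\lesssim d\iota,\qquad|\mathbf g^\top\tilde\Lambda^{-1}\xi|\lesssim\sqrt\gamma\|\mathbf g\|_{\Lambda^{-1}}+1/(KH).\tag{12}$$
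The second bound extends to every $\mathbf g_{\tau,s,a}$ with $\tau$ known, because $\|\xi\|_2\le2KH^{3/2}$ and $\lambda\ge\gamma\ge1$.

**Part 3: the remainder.** Let $u=\tilde\theta-\theta^*$ and $\bar\Lambda=\int_0^1\Lambda'(\theta^*+tu)\,dt$. Then $\xi(\tilde\theta)=\xi-\bar\Lambda u$, so
$$\hat\theta-\theta^*=\tilde\Lambda^{-1}\xi+\tilde\Lambda^{-1}(\tilde\Lambda-\bar\Lambda)u.$$
By (3) and (10), both $\tilde\Lambda$ and $\bar\Lambda$ lie between $(1-O(\rho))\Lambda$ and $(1+O(\rho))\Lambda$. By (G1), the last term has $\Lambda$-norm $O(\rho\sqrt\beta)=O(\sqrt\gamma)$. Together with (12), this proves (G3).

### E.4 Visitation Sums (G4)

Consider the episodes of the actual run, at which the level is stable. Let $J_j$ be the contribution of the $j$-th pilot episode to $\Lambda$, computed with the cells known at its start. Put $B_j=\lambda I+\sum_{i<j}J_i$ on the full parameter space.

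At the start of that episode, $B_j$ is block diagonal with respect to the known and unknown coordinates. By Lemma B.2, its known block is at most $2\Lambda$. Also $\mathrm{tr}\,J_j\le HH_\alpha\le\lambda$. Using $\det(I+X)\ge1+\mathrm{tr}X$ for $X\succeq0$,
$$\sum_hw_h\le2\,\mathrm{tr}(J_jB_j^{-1})\le4\log\frac{\det B_{j+1}}{\det B_j}.$$
These terms sum to at most $4d\log(1+K)$. The terms $1/N(e_h)$ sum to at most $D(1+\log K)$, since each is followed by an increment of that counter. At most $DN_0$ pilot episodes exit, since each increments the counter of an unknown cell.

It remains to pass to expectations. For adapted $X_k\in[0,1]$, the process $\exp(\sum_k(\frac12\mathbb E_{k-1}X_k-X_k))$ is a supermartingale. Hence $\sum_k\mathbb E_{k-1}X_k\le2\sum_kX_k+O(\iota)$ with the required probability. Apply this to $\min\{w,1\}$ and to the exit indicator, each multiplied by the indicator that the episode joins $\mathcal D_\ell$ during the run. The coin is fair and $w\le2\mu\le1$, so (G4) follows. ∎
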